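# Quadratically Constrained Two-way Adversarial Channels with Unequal Powers: A Sharp Threshold, and the Dispersion Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users with powers $P_A$ and $P_B$ exchange messages over a real additive channel. A jammer sees the sum of their codewords and adds vectors of power at most $N_A$ and $N_B$ at the two receivers. Zhang, Vatedka and Jaggi gave capacity bounds for equal powers that meet as the signal-to-noise ratio (SNR) grows. We treat arbitrary powers, under deterministic encoding and average error, and find a sharp threshold at
$$N^*=\Big(\frac1{\min\{P_A,P_B\}}+\frac1{P_A+P_B}\Big)^{-1}.$$
If $\max\{N_A,N_B\}<N^*$, we determine the logarithms of both optimal code sizes at blocklength $n$ up to $o(\sqrt n)$, for all fixed error probabilities in $(0,1)$. This gives the capacities, a strong converse and the dispersions. If $\max\{N_A,N_B\}>N^*$, then for vanishing error both optimal code sizes equal the corresponding sphere-packing numbers up to a factor $1+o(1)$. With unequal powers this happens at arbitrarily high SNR. The case $\max\{N_A,N_B\}=N^*$ is left open.

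## I. Introduction

When two full-duplex radios transmit at once, each signal partly hides the other from a listening jammer. This paper asks how much protection that gives. Alice and Bob encode independent uniform messages as $x_A,x_B\in\mathbb R^n$. The jammer, James, knows the code and observes $z=x_A+x_B$. He then chooses $s_A$ and $s_B$, and Alice and Bob receive $y_A=z+s_A$ and $y_B=z+s_B$. The constraints are
$$\|x_A\|^2\le nP_A,\quad \|x_B\|^2\le nP_B,\quad \|s_A\|^2\le nN_A,\quad \|s_B\|^2\le nN_B .$$
Each user must recover the other's message, and they share no secret key.

The model is due to Zhang, Vatedka and Jaggi [ZVJ20]. For $P_A=P_B=P$ and $N_A=N_B=N$, they bound the capacity above by $\frac12\log(\frac12+\frac PN)$. They approach this bound within a gap that vanishes as $P/N\to\infty$, and they show that the capacity is zero for $P/N<4/3$. They also state, without proof, a high-SNR formula for unequal powers.

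We show that the general channel has two regimes. Below the threshold $N^*$, the formula of [ZVJ20] is exact, and we find the next term in the expansion of the optimal code size. Above the threshold, superposition gives no protection to a reliable deterministic code: James can narrow both codewords down to a short list, and the problem becomes sphere packing in both directions.

The channel is an arbitrarily varying channel (AVC) [BBT60]. Under quadratic constraints, the point-to-point problem was solved for a jammer who sees nothing by Csiszár and Narayan [CN91]. For a jammer who sees the codeword [Bla62], it is the open problem of spherical codes; see [Ran55, KL78], and [Bar26] for an account of recent progress. Jammers with a noisy view were studied in [Sar12, DJL16, ZVJS22]. Jaggi and Langberg [JL17] solved the finite-field version of the two-way problem with expurgated linear codes.

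Second-order asymptotics in the sense of [PPV10] were obtained for a class of discrete AVCs with an oblivious jammer by Kosut and Kliewer [KK18]. Our dispersion has a term coming from $\langle x_A,x_B\rangle$, as does that of the Gaussian multiple-access channel [ML15]. Tan [Tan26] treats the corner points of that channel, using a Brascamp–Lieb inequality to prove a central limit theorem for the overlap of the diffuse parts of two codewords. That is the closest precedent we know for our second-order converse. We know of no published improvement of [ZVJ20] for the present channel.

## II. Overview of our results and techniques

### A. Overview of results

Rates are in nats, and $\Phi$ is the standard normal distribution function. Alice has $M_A$ messages and Bob has $M_B$. The worst-case average error probabilities of Alice's and Bob's decoders are $P_{e,A}$ and $P_{e,B}$. Put
$$T=P_A+P_B,\qquad D=\frac{P_AP_B}{T},\qquad N^*=\Big(\frac1{\min\{P_A,P_B\}}+\frac1T\Big)^{-1},$$
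and, for $P\in\{P_A,P_B\}$ and $N<T$,
$$C(P,N)=\frac12\ln\Big(1+\frac PN-\frac PT\Big),\qquad V(P,N)=\frac{D\,\big(\frac1N-\frac1T+\frac{P^2}{T^3}\big)}{\big(1+\frac PN-\frac PT\big)^2}.$$

**Theorem 1 (Achievability).** Suppose $\max\{N_A,N_B\}<N^*$, and fix $\varepsilon_A,\varepsilon_B\in(0,1)$. For all large $n$ there is a deterministic code with $P_{e,A}\le\varepsilon_A$, $P_{e,B}\le\varepsilon_B$ and
$$\ln M_A\ge nC(P_A,N_B)+\sqrt{nV(P_A,N_B)}\,\Phi^{-1}(\varepsilon_B)-o(\sqrt n),$$
$$\ln M_B\ge nC(P_B,N_A)+\sqrt{nV(P_B,N_A)}\,\Phi^{-1}(\varepsilon_A)-o(\sqrt n).$$

**Theorem 2 (Converse).** Suppose $N_B\le T/2$, which holds whenever $N_B<N^*$. Fix $\varepsilon_B\in(0,1)$. Every deterministic or stochastic code with $P_{e,B}\le\varepsilon_B$ satisfies
$$\ln M_A\le nC(P_A,N_B)+\sqrt{nV(P_A,N_B)}\,\Phi^{-1}(\varepsilon_B)+o(\sqrt n).$$
The same holds with $A$ and $B$ exchanged.

Let $\mathrm{Pack}_n(P,N)$ be the largest number of points in a ball of radius $\sqrt{nP}$ in $\mathbb R^n$ whose pairwise distances exceed $2\sqrt{nN}$. Two such packings form a two-way code with zero error, since each receiver can subtract its own codeword.

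**Theorem 3 (Converse above the threshold).** Suppose $\max\{N_A,N_B\}>N^*$. For every $\delta>0$ there is $\varepsilon>0$, independent of $n$, such that every deterministic code with $P_{e,A},P_{e,B}\le\varepsilon$ satisfies
$$M_A\le(1+\delta)\,\mathrm{Pack}_n(P_A,N_B),\qquad M_B\le(1+\delta)\,\mathrm{Pack}_n(P_B,N_A).$$

Write $C_{\rm omni}(P/N)=\limsup_n\frac1n\ln\mathrm{Pack}_n(P,N)$. This is the capacity against an omniscient jammer. We index the two-way capacities by the sender.

**Corollary 4 (Capacity).** For deterministic codes,
$$(C_A,C_B)=\begin{cases}\big(C(P_A,N_B),\ C(P_B,N_A)\big),&\max\{N_A,N_B\}<N^*,\\[2pt] \big(C_{\rm omni}(P_A/N_B),\ C_{\rm omni}(P_B/N_A)\big),&\max\{N_A,N_B\}>N^*.\end{cases}$$

The second line is an exact reduction rather than a closed form, because $C_{\rm omni}(S)$ is unknown for $S>2$. Rankin's bound [Ran55, Bla62] gives $C_{\rm omni}(S)\le[\frac12\ln\frac S2]^+$. We record three consequences.

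1. Below the threshold, each capacity $C(P,N)$ exceeds both $\frac12\ln2$ and $\frac12\ln\frac PN$. So *both* capacities drop by at least half a bit at the threshold, even if only one of $N_A,N_B$ crosses it.

2. High SNR alone does not imply the asymmetric formula of [ZVJ20, Corollary 4]. Take $(P_A,P_B,N_A,N_B)=(S^2,1,1/S,S)$ with $S\ge2$. Both links have SNR $S$, but $N_B>1>N^*$. Both capacities are therefore more than half a bit below that formula. The SNR thresholds there must depend on $P_A/P_B$.

3. In the symmetric case $N^*=2P/3$. For $S=P/N>3/2$, the optimal code size at error $\varepsilon$ satisfies
$$\ln M=\frac n2\ln\Big(\frac12+S\Big)+\frac{\sqrt{n(8S-3)}}{2(2S+1)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$
For $S<3/2$ the capacity is zero.

### B. Overview of proof techniques and related work

*1) Proof techniques for the upper bounds.* For Theorem 3, James adds a fresh codeword of the weaker user to $z$ and rescales. Against the stronger user's receiver, this is a symmetrization attack of the kind used in [CN91, ZVJ20]. Against the weaker user's own receiver it has a different effect. If that receiver still decodes, James can run the same decoder, with the fresh codeword playing the role of the receiver's own. This is related to the way one receiver simulates another under strong interference [Sat81].

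For Theorem 2 we refine the scale-and-babble attack [Sar12, ZVJ20]. Near-orthogonality of $x_A$ and $x_B$, as used in [ZVJ20], is not enough, since we need their inner product on the scale $\sqrt n$. James first removes the directions in which Bob's codebook has large variance, using a form of matching pursuit [MZ93]. A volume bound and concentration of measure, in the spirit of [Sud78], then control the remaining inner product.

*2) Proof techniques for the lower bound.* From [JL17, ZVJ20] we take random expurgation of a structured code, the sumset geometry, and the use of McDiarmid's inequality. We use many independently shifted cosets of one lattice, which is coarser than either codebook. A single coset keeps James uncertain, and the number of cosets sets the rate. The decoder tests both an angle and orthogonality to the receiver's own codeword. The second test limits the number of transmissions that one wrong codeword can disturb, as in the reverse list decoding of [DJL16, ZVJS22].

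## III. Organization of the paper

Sections IV–VI contain notation, tools and definitions. Section VII describes the decoder. Section VIII proves Theorem 1. Sections IX-A to IX-C prove Theorem 2. Sections IX-D and IX-E prove Theorem 3 and Corollary 4. Section X lists open problems.

## IV. Notation

All four powers are fixed and positive. The closed ball of radius $r$ about the origin is $\mathcal B(r)$. For $x\neq0$ we write $\hat x=x/\|x\|$, and $\hat 0$ is any fixed unit vector. "With high probability" (w.h.p.) means with probability $1-o(1)$. All $O(\cdot)$ and $o(\cdot)$ terms denote deterministic bounds. They may depend on the powers and other fixed parameters, but not on the code or on the vectors involved.

For the link from Alice to Bob, when $N_B<T$, we abbreviate
$$a=P_A,\quad b=P_B,\quad N=N_B,\quad \sigma^2=\Big(\frac1N-\frac1T\Big)^{-1},\quad G=1+\frac a{\sigma^2},\quad \omega^2=\frac D{\sigma^2}+\frac{a^3b}{T^4}.$$
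Then $C(a,N)=\frac12\ln G$ and $V(a,N)=\omega^2/G^2$. Also,
$$N<N^*\iff\sigma^2<\min\{a,b\}.\tag{1}$$

## V. Preliminaries

**Geometry.**

**Fact 5.**

(a) A cap of angular radius $\theta\le\pi/2$ occupies at most a fraction $\sin^{n-1}\theta$ of the sphere in $\mathbb R^n$.

(b) In dimension $d$, a $\rho$-separated subset of a ball of radius $r$ has at most $(1+2r/\rho)^d$ points. The ball has a $\rho$-net of at most this size.

(c) Let $X$ be spherically symmetric in a subspace of dimension $n$ or $n-1$. Suppose $\|X\|^2/n$ is bounded and tends to $c$ in probability. For unit $e$ in that subspace, $\langle X,e\rangle$ tends to $\mathcal N(0,c)$ in distribution and in all moments.

**Probability.** For $X\sim\mathcal N(0,s^2)$ and $\kappa>0$,
$$\mathbb E\,\Phi\big((c+X)/\kappa\big)=\Phi\big(c/\sqrt{\kappa^2+s^2}\big).\tag{2}$$
If $X$ only tends to $\mathcal N(0,s^2)$ in distribution, then (2) holds up to $o(1)$, uniformly in $c$.

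**Lemma 6** ([Ver18, Section 5.2]). There is an absolute $c>0$ with the following property. If $X$ is uniform on $\mathcal B(r)$ and $f$ is $1$-Lipschitz, then $\Pr[|f(X)-\mathbb Ef(X)|>t]\le2e^{-cnt^2/r^2}$.

**Lemma 7** ([McD89]). Let $f$ be a function of $k$ independent variables, each of which can change $f$ by at most $c$. Then $\Pr[f\ge\mathbb Ef+t]\le e^{-2t^2/(kc^2)}$.

**Lattices.** Let $\Lambda\subset\mathbb R^n$ be a Haar-random lattice of fixed covolume $\det\Lambda$.

**Lemma 8** ([Sie45, Rog55, Sch57]). Let $1\le k<n$, and let $f\ge0$ be a Borel function on $(\mathbb R^n)^k$. The sum of $f$ over linearly independent $k$-tuples in $\Lambda$ has expectation $(\det\Lambda)^{-k}\int f$.

**Corollary 9.** Let $d$ be uniform on $\mathbb R^n/\Lambda$. Form $\mathcal X$ by keeping each point of $\Lambda+d$ independently with probability $q$. For bounded measurable $f$ of bounded support, $\sum_{x\in\mathcal X}f(x)$ has mean $\frac q{\det\Lambda}\int f$ and variance $\frac q{\det\Lambda}\int f^2$. The formula for the mean also holds conditionally on $\Lambda$.

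*Proof.* Averaging over $d$ gives the mean, and also the diagonal part $\frac q{\det\Lambda}\int f^2$ of the second moment. The off-diagonal part is
$$\frac{q^2}{\det\Lambda}\,\mathbb E\sum_{v\in\Lambda\setminus\{0\}}\int f(x)f(x+v)\,dx .$$
By Lemma 8 with $k=1$, this is the square of the mean. ∎

The next lemma uses the linear-independence argument of Zyablov and Pinsker [ZP81]. List decoding of random lattices is studied in [ZV19].

**Lemma 10.** Fix $0<\tau_0<\tau$ and let $\det\Lambda=\operatorname{vol}\mathcal B(\sqrt{n\tau})$. There is a constant $L$ such that, w.h.p., every ball of radius $\sqrt{n\tau_0}$ contains at most $L$ points of any coset of $\Lambda$.

*Proof.* Fix $\tau_1\in(\tau_0,\tau)$. Take a $\sqrt n(\sqrt{\tau_1}-\sqrt{\tau_0})$-net of $\mathcal B(\sqrt{n\tau_0})$ with $e^{O(n)}$ points. By Lemma 8, the probability that $k$ linearly independent lattice vectors lie within $\sqrt{n\tau_1}$ of a common net point is at most $e^{O(n)}(\tau_1/\tau)^{nk/2}$. This is $o(1)$ for a large constant $k$. By the case $k=1$ of Lemma 8, w.h.p. $\Lambda$ also has no nonzero vector of length at most $\sqrt{n\tau_0}$.

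Suppose a ball of radius $\sqrt{n\tau_0}$ meets a coset, and translate one common point to the origin. The common points become lattice vectors within $\sqrt{n\tau_1}$ of a net point. So they span fewer than $k$ dimensions. They are $\sqrt{n\tau_0}$-separated, so there are at most $L=3^k$ of them. ∎

## VI. Problem formulation

**Definition 1 (Code).** A deterministic code has encoders $[M_A]\to\mathcal B(\sqrt{nP_A})$ and $[M_B]\to\mathcal B(\sqrt{nP_B})$. It has decoders $\mathrm{Dec}_A(m_A,y_A)\in[M_B]$ and $\mathrm{Dec}_B(m_B,y_B)\in[M_A]$. As in the decoding rule of [ZVJ20], each receiver knows what it sent. In a stochastic code, each user also has independent private randomness, available to that user's encoder and decoder.

**Definition 2 (Average probability of error).** The messages $m_A,m_B$ are independent and uniform. We set
$$P_{e,B}=\sup\ \Pr[\mathrm{Dec}_B(m_B,z+s_B)\ne m_A].$$
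The supremum is over all, possibly randomized, maps $z\mapsto s_B\in\mathcal B(\sqrt{nN_B})$. We define $P_{e,A}$ in the same way.

**Definition 3 (Capacity).** We set $C_A=\lim_{\varepsilon\downarrow0}\limsup_n\max\frac1n\ln M_A$, where the maximum is over deterministic codes with $P_{e,A},P_{e,B}\le\varepsilon$. We define $C_B$ in the same way.

## VII. A decoding rule with two tests

### A. Decoding rule

Codewords will lie in the shells
$$\mathcal S_A=\{x:na-1\le\|x\|^2\le na\},\qquad\mathcal S_B=\{x:nb-1\le\|x\|^2\le nb\}.$$
Fix $\lambda\in\mathbb R$. For large $n$, define $\theta_n\in(0,\pi/2)$ by
$$\sin^{-2}\theta_n=G+2\lambda/\sqrt n.\tag{3}$$
Bob rounds $y_B$ to a nearest point $y\in n^{-1}\mathbb Z^n$. With $\Pi$ the orthogonal projection onto $x_B^\perp$, he forms
$$\mathcal D(y,x_B)=\{x\in\mathcal S_A:\ \angle(x,\Pi y)\le\theta_n,\ \ |\langle x,x_B\rangle|\le n^{0.6}\}.$$
We take this set to be empty if $\Pi y=0$. If exactly one of Alice's messages has its codeword in $\mathcal D(y,x_B)$, Bob outputs it. Otherwise he outputs an arbitrary message. Alice does the same with the roles exchanged, and with her own value of $\lambda$.

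### B. Intuition

This paragraph is not used in the proofs. When $\|z\|^2\approx nT$, James can move the output to a multiple of $z+g$ for any $g\perp z$ with $\|g\|^2\lesssim n\sigma^2$. So $\sigma^2$ is his effective power. If $\sigma^2>a$, he can imitate Alice, and Bob cannot tell the two apart. If $\sigma^2>b$, he can imitate Bob, which makes Bob's view of $x_A$ no better than his own. By (1), $N<N^*$ excludes exactly these two possibilities.

## VIII. Achievability

Assume $\max\{N_A,N_B\}<N^*$. We analyze Bob's decoder. The analysis of Alice's is identical.

### A. Code design

Let $\theta=\lim\theta_n$, so that $\tan^2\theta=\sigma^2/a$. By (1),
$$\theta<\frac\pi4,\qquad a\sin^2\theta=\frac{a\sigma^2}{a+\sigma^2}<D .$$
Put $\xi=(b/T)\sqrt a\cos2\theta>0$. Choose $\tau_0<\tau<D$ such that
$$\tau_0>\max\{a\sin^2\theta,\ D-\xi^2\},\tag{4}$$
and such that the corresponding inequality holds for the reverse link.

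Draw a Haar-random $\Lambda$ with $\det\Lambda=\operatorname{vol}\mathcal B(\sqrt{n\tau})$. Set
$$p=n^{-3},\qquad\mu_A=\frac{p\operatorname{vol}\mathcal S_A}{\det\Lambda}=\Big(\frac a\tau\Big)^{n/2}e^{o(n)},\qquad J_A=\Big\lfloor\frac1{n\mu_A\sin^{n-1}\theta_n}\Big\rfloor .$$
Since $a\sin^2\theta<\tau<a$, both $\mu_A$ and $J_A$ tend to infinity.

For each $i\le J_A$, draw $d_i$ uniformly from $\mathbb R^n/\Lambda$. Form $\mathcal C_{A,i}$ by keeping each point of $(\Lambda+d_i)\cap\mathcal S_A$ with probability $p$. Alice's messages are the pairs $(i,x)$ with $x\in\mathcal C_{A,i}$, and she transmits $x$. Define $\mu_B$, $J_B$, $d_j'$ and $\mathcal C_{B,j}$ in the same way, using the same $\Lambda$. Given $\Lambda$, all shifts and expurgation coins are independent.

By Corollary 9, $M_A$ has mean $J_A\mu_A$ and standard deviation at most $J_A\sqrt{\mu_A}$. So w.h.p.
$$M_A=(1+o(1))J_A\mu_A,\qquad\ln M_A=\frac n2\ln G+\frac{\lambda\sqrt n}G+O(\ln n),\tag{5}$$
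and likewise for $M_B$.

### B. Error events

Fix $i$, $j$ and $z\in\Lambda+d_i+d_j'$. Define
$$\mathcal T_z=\mathcal S_A\cap(z-\mathcal S_B),\qquad\mathcal F^0=(\Lambda+d_i)\cap\mathcal T_z,\qquad\mathcal F=\{x\in\mathcal C_{A,i}:z-x\in\mathcal C_{B,j}\}.$$
Thus $\mathcal F$ keeps each point of $\mathcal F^0$ independently with probability $p^2$. Whatever James does, the rounded output lies in
$$\mathcal Y_z=\{y\in n^{-1}\mathbb Z^n:\|y-z\|\le\sqrt{nN}+n^{-1/2}\},\qquad|\mathcal Y_z|=e^{O(n\ln n)}.$$

Given $y\in\mathcal Y_z$ and $x\in\mathcal T_z$, write $x\to x'$ if both $x$ and $x'$ lie in $\mathcal D(y,z-x)$. When $(x,z-x)$ is sent, Bob can err only in two ways.

- $x$ is *missed*: $x\notin\mathcal D(y,z-x)$.
- $x$ is *confused*: $x\to x'$ for some $x'$ in $\mathcal C_{A,i}\setminus\{x\}$, or in some $\mathcal C_{A,i'}$ with $i'\ne i$.

Let $\mathrm{Err}_{ij}(z)$ be the maximum, over $y\in\mathcal Y_z$, of the number of missed or confused points of $\mathcal F$. Then
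$$M_AM_B\,P_{e,B}\le\sum_{i,j}\ \sum_{z\in\Lambda+d_i+d_j'}\mathrm{Err}_{ij}(z).\tag{6}$$

For a fixed $z\in\mathbb R^n$, let $\Pr_z$ be the law of the construction in which $d_j'$ is set to $z-d_i$ and nothing else is changed. Averaging over $d_j'$ shows that, for any nonnegative function $R(z)$ of $z$ and the construction,
$$\mathbb E\sum_{z\in\Lambda+d_i+d_j'}R(z)=\frac1{\det\Lambda}\int\mathbb E_zR(z)\,dz.\tag{7}$$

Put $\zeta=\zeta(z)=(\|z\|^2-nT)/\sqrt n$, and call $z$ *typical* if $|\zeta|\le n^{0.1}$. In Lemmas 11–14, $z$ is typical, probabilities refer to $\Pr_z$, and all estimates are uniform in $z$. Since $2\langle x,z-x\rangle=\|z\|^2-\|x\|^2-\|z-x\|^2$, for large $n$ we have
$$|\langle x,z-x\rangle|\le n^{0.6}\quad\text{for all }x\in\mathcal T_z.\tag{8}$$

### C. Sumset property

Let $\mu_z=p^2\operatorname{vol}(\mathcal T_z)/\det\Lambda$. By Corollary 9, this is both the mean and the variance of $|\mathcal F|$.

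**Lemma 11.** We have $\mu_z=(D/\tau)^{n/2}e^{o(n)}$. W.h.p., both $|\mathcal F|$ and $p^2|\mathcal F^0|$ equal $(1+o(1))\mu_z$, and
$$\sup_{e\perp z,\ \|e\|=1}\ \sup_{t\in\mathbb R}\ \Big|\frac{|\{x\in\mathcal F:\langle x,e\rangle\le t\}|}{|\mathcal F|}-\Phi\Big(\frac t{\sqrt D}\Big)\Big|=o(1).\tag{9}$$

*Proof.* Write $x=t\hat z+x_\perp$ with $x_\perp\perp z$, and let $\rho=\|x_\perp\|^2$. The map
$$(t,\rho)\mapsto(\|x\|^2,\|z-x\|^2)=\big(t^2+\rho,\ (\|z\|-t)^2+\rho\big)$$
is a bijection of the plane with Jacobian $2\|z\|$. So $\mathcal T_z$ corresponds to a planar region of area $1/(2\|z\|)$. On that region, $t=\sqrt n(a/\sqrt T+o(1))$ and $\rho=n(D+o(1))$. Integrating over the spheres $\|x_\perp\|^2=\rho$ gives $\operatorname{vol}\mathcal T_z=e^{o(n)}\operatorname{vol}\mathcal B(\sqrt{nD})$. This proves the formula for $\mu_z$, which is exponentially large. The estimates for $|\mathcal F|$ and $|\mathcal F^0|$ follow from Corollary 9 and Chebyshev's inequality.

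Let $X$ be uniform on $\mathcal T_z$, and fix $k$. Applying Corollary 9 to each entry of the tensor $x^{\otimes k}$ gives
$$\mathbb E_z\Big\|\frac1{\mu_z}\sum_{x\in\mathcal F}x^{\otimes k}-\mathbb EX^{\otimes k}\Big\|^2=\frac{\mathbb E\|X\|^{2k}}{\mu_z}\le\frac{(na)^k}{\mu_z}=o(1).$$
Take the inner product with the unit tensor $e^{\otimes k}$. W.h.p., for all unit $e$ at once, the $k$th empirical moment of $\langle x,e\rangle$ over $\mathcal F$ is within $o(1)$ of $(\mu_z/|\mathcal F|)\,\mathbb E\langle X,e\rangle^k$. For $e\perp z$, Fact 5(c) shows that this tends to the $k$th moment of $\mathcal N(0,D)$.

The normal law is continuous and determined by its moments. So for each $\eta>0$, matching finitely many moments within a fixed tolerance forces the distribution functions to be within $\eta$. This proves (9). ∎

### D. Missed codewords

For any $z\in\mathbb R^n$, define
$$\psi(z)=\Phi\Big(\frac\sigma{\sqrt D}\Big(\lambda-\frac{a\zeta(z)}{2T^2}\Big)\Big).$$

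**Lemma 12.** If (9) holds, then for every $y\in\mathcal Y_z$ at most $(\psi(z)+o(1))|\mathcal F|$ points of $\mathcal F$ are missed.

*Proof.* We have $\|y-z\|^2\le nN'<\|z\|^2$, where $N'=N+O(1/n)$. So the angle between $y$ and $z$ is acute, and its squared sine is at most $nN'/\|z\|^2$. Hence $y$ is a positive multiple of $z+g$, where $g=\sqrt n\gamma e$ for a unit vector $e\perp z$, and $0\le\gamma\le\gamma_z$ with
$$\frac1{\gamma_z^2}=\frac1{N'}-\frac n{\|z\|^2}=\frac1{\sigma^2}+\frac\zeta{T^2\sqrt n}+O(n^{-0.8}).$$

Take $x\in\mathcal T_z$ such that $t=\langle x,e\rangle$ satisfies $|t|\le n^{0.1}$, and put $x_B=z-x$. Then $\langle x_B,e\rangle=-t$. Together with (8), this shows that the components of $x$ and $g$ along $x_B$ are $O(n^{0.1})$. The vector $\Pi y$ is a positive multiple of $\Pi(x+g)$, and
$$\langle x,\Pi(x+g)\rangle=na+\sqrt n\gamma t+O(n^{0.2}),\qquad\|\Pi(x+g)\|^2=n(a+\gamma^2)+2\sqrt n\gamma t+O(n^{0.2}).$$
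So $\angle(x,\Pi y)$ is acute, and
$$\sin^2\angle(x,\Pi y)=\frac{\gamma^2}{a+\gamma^2+2\gamma t/\sqrt n}+O(n^{-0.8}).$$
The fraction is increasing in $\gamma$ on $[0,\gamma_z]$, because $a+\gamma t/\sqrt n>0$. At $\gamma=\gamma_z$, its reciprocal is
$$G+\frac2{\sqrt n}\Big(\frac{a\zeta}{2T^2}+\frac t\sigma\Big)+O(n^{-0.8}).$$
By (3) and (8), for large $n$ the point $x$ is not missed if $|t|\le n^{0.1}$ and $\frac{a\zeta}{2T^2}+\frac t\sigma\ge\lambda+n^{-0.2}$. The direction $e$ depends only on $y$ and $z$, so (9) bounds the number of remaining points. ∎

### E. Confused codewords

**Lemma 13.** Suppose $\Lambda$ satisfies the conclusion of Lemma 10 and $n$ is large. Fix $y$.

(a) For each $x$, the set $\{x':x\to x'\}$ contains at most $L$ points of any coset of $\Lambda$.

(b) For each $x'$, the set $\{x:x\to x'\}$ contains at most $L$ points of any coset of $\Lambda$.

*Proof.* The set $\mathcal D(y,z-x)$ is contained in a cap of $\mathcal S_A$ of angular radius $\theta_n$. It therefore lies in a ball of squared radius $n(a\sin^2\theta+o(1))$. Now (4) gives (a).

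For (b), suppose $x\to x'$. Both vectors are within angle $\theta_n$ of one direction, so $\langle x,x'\rangle\ge na\cos2\theta-o(n)$. The second test gives $|\langle z-x,x'\rangle|\le n^{0.6}$. Let
$$v=x-\frac aTz=\frac bTx-\frac aT(z-x).$$
Then $\langle v,\hat x'\rangle\ge\sqrt n(\xi-o(1))$, and $\|v\|^2=nD+o(n)$ by (8). Therefore
$$\Big\|x-\frac aTz-\sqrt n\,\xi\hat x'\Big\|^2\le n(D-\xi^2+o(1)).$$
The centre of this ball does not depend on $x$, so (4) gives (b). ∎

**Lemma 14.** W.h.p., for every $y\in\mathcal Y_z$, only $o(\mu_z)$ points of $\mathcal F$ are confused.

*Proof.* We may assume that $\Lambda$ satisfies the conclusion of Lemma 10. Fix $y$.

*Other cosets.* Condition on $\Lambda$, $d_i$ and $\mathcal F$, with $|\mathcal F|=(1+o(1))\mu_z$. Let $f(x')=|\{x\in\mathcal F:x\to x'\}|$. By Lemma 13(b), $f\le L$. For $i'\ne i$, put
$$Y_{i'}=\sum_{x'\in\Lambda+d_{i'}}f(x'),\qquad W_{i'}=\sum_{x'\in\mathcal C_{A,i'}}f(x').$$
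These pairs are conditionally independent for different $i'$. By Lemma 13(a), $Y_{i'}\le L|\mathcal F|$. By Corollary 9 and Fact 5(a),
$$p\,\mathbb EY_{i'}\le|\mathcal F|\,\mu_A\sin^{n-1}\theta_n\le\frac{|\mathcal F|}{nJ_A}.$$
Take $t=1/(2pL|\mathcal F|)$. For large $n$, we have $tf\le1$ and $2tpY_{i'}\le1$. Apply $e^s\le1+2s$, valid on $[0,1]$, first to the coins and then to the shift:
$$\mathbb Ee^{tW_{i'}}\le\mathbb Ee^{2tpY_{i'}}\le e^{4tp\,\mathbb EY_{i'}}.$$
Markov's inequality now gives
$$\Pr\Big[\sum_{i'\ne i}W_{i'}\ge\frac{5|\mathcal F|}n\Big]\le e^{-t|\mathcal F|/n}=e^{-n^2/(2L)}.\tag{10}$$

*The same coset.* Condition instead on $\Lambda$ and $d_i$ only, with $p^2|\mathcal F^0|=(1+o(1))\mu_z$. There are at most $L|\mathcal F^0|$ pairs $x\to x'$ with $x\in\mathcal F^0$, $x'\in\Lambda+d_i$ and $x'\ne x$. Such a pair matters only if $x,x'\in\mathcal C_{A,i}$ and $z-x\in\mathcal C_{B,j}$. This involves three distinct coins, so it has probability $p^3$.

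Let $W$ be the number of pairs that matter. It depends on at most $3L|\mathcal F^0|$ coins. By Lemma 13, each coin changes it by at most $2L$. Lemma 7 gives
$$\Pr\big[W\ge2Lp^3|\mathcal F^0|\big]\le\exp\big(-p^6|\mathcal F^0|/(6L)\big).\tag{11}$$

The right-hand sides of (10) and (11) remain $o(1)$ after multiplication by $|\mathcal Y_z|=e^{O(n\ln n)}$. The size conditions on $\mathcal F$ and $\mathcal F^0$ hold w.h.p. and do not involve $y$. So w.h.p., for all $y$, at most $5|\mathcal F|/n+2Lp^3|\mathcal F^0|=o(\mu_z)$ points are confused. ∎

### F. Bounding the probability of error

*Proof of Theorem 1.* Let $X_A,X_B$ be independent and uniform on $\mathcal S_A,\mathcal S_B$. By Fact 5(c), $\zeta(x+X_B)$ tends to $\mathcal N(0,4ab)$, uniformly in $x\in\mathcal S_A$. So $X_A+X_B$ is typical w.h.p., and (2) gives
$$\mathbb E\psi(x+X_B)=\Phi(\lambda/\omega)+o(1).\tag{12}$$
Put $R_{ij}(z)=[\mathrm{Err}_{ij}(z)-\psi(z)|\mathcal F|]^+$, which is at most $|\mathcal F|$. By (6),
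$$M_AM_BP_{e,B}\le\sum_{i,j}\ \sum_{x\in\mathcal C_{A,i}}\ \sum_{x'\in\mathcal C_{B,j}}\psi(x+x')+\sum_{i,j}\sum_zR_{ij}(z).\tag{13}$$

Consider the second sum. For typical $z$, Lemmas 11, 12 and 14 give $R_{ij}(z)=o(\mu_z)$ w.h.p. Since $\mathbb E_z|\mathcal F|^2=\mu_z^2+\mu_z$, the Cauchy–Schwarz inequality gives $\mathbb E_zR_{ij}(z)=o(\mu_z)$. For other $z$, we use $\mathbb E_zR_{ij}(z)\le\mu_z$. The density of $X_A+X_B$ is $\mu_z/(\mu_A\mu_B\det\Lambda)$. By (7), the second sum therefore has mean $o(J_AJ_B\mu_A\mu_B)$.

Now consider the first sum. For fixed $x\in\mathcal S_A$, Corollary 9 and (12) give
$$\mathbb E\Big|\sum_{x'\in\mathcal C_{B,j}}\psi(x+x')-\mu_B\Phi(\lambda/\omega)\Big|\le\sqrt{\mu_B}+o(\mu_B)=o(\mu_B).$$
Given $\Lambda$ and $\mathcal C_{B,j}$, the mean formula of Corollary 9 applies to $\mathcal C_{A,i}$. So the sum of these absolute deviations over $x\in\mathcal C_{A,i}$ has mean $o(\mu_A\mu_B)$.

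By Markov's inequality, (5) and (13), w.h.p. $P_{e,B}\le\Phi(\lambda/\omega)+o(1)$. The corresponding bound for $P_{e,A}$ also holds w.h.p. Hence one code satisfies both error bounds and both size estimates. Any $\lambda<\omega\Phi^{-1}(\varepsilon_B)$ gives $P_{e,B}\le\varepsilon_B$ for large $n$. Let $\lambda$ increase to this value slowly enough, and do the same on the reverse link. Since $\omega/G=\sqrt{V(a,N)}$, (5) gives the theorem. ∎

## IX. Converse

### A. Scale-and-babble after compression

In Sections IX-A to IX-C we assume $N=N_B\le T/2$, so that $\sigma^2\le T$. Fix $\lambda\in\mathbb R$, and consider any code, possibly stochastic, with
$$\ln M_A\ge\frac n2\ln G+\frac{\lambda\sqrt n}G.\tag{14}$$
We give an attack under which Bob is correct with probability at most $\Phi(-\lambda/\omega)+o(1)$.

Put $K=\ln^2n$. For an integer vector $k$, let $h(k)$ be the number of its nonzero entries.

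**Lemma 15.** For large $n$, there are unit vectors $e_1,\dots,e_J$ with $J\le n$, and a map $x_B\mapsto k_B\in\{-n,\dots,n\}^J$, with the following property. Write $u_k=\sum_jk_je_j$ and $r=x_B-u_{k_B}$. Then
$$\mathbb E[rr^{\mathsf T}]\preceq2K\,I,\qquad\|r\|^2+\tfrac12Kh(k_B)\le\|x_B\|^2 .$$

*Proof.* Start with $r=x_B$, and repeat the following step while $\mathbb E[rr^{\mathsf T}]$ has an eigenvalue above $2K$. Let $e_j$ be a corresponding unit eigenvector, and put $t=\langle r,e_j\rangle$. Let $k_j$ be an integer nearest to $t$ if $t^2>K$, and let $k_j=0$ otherwise. Replace $r$ by $r-k_je_j$.

When $t^2>K$, the step lowers $\|r\|^2$ by at least $t^2-\frac14\ge t^2/2>K/2$. This gives the second inequality. Since $\mathbb E[t^2\mathbf 1\{t^2>K\}]>K$, each step lowers $\mathbb E\|r\|^2$ by more than $K/2$. So there are at most $2nb/K\le n$ steps. Finally, $|k_j|\le\sqrt{nb}+1\le n$. ∎

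James knows the vectors $e_j$, but not $k_B$. He proceeds as follows.

1. He chooses $k\in\{-n,\dots,n\}^J$ to minimize $\|z-u_k\|^2+\frac14Kh(k)$, breaking ties by a fixed rule. He sets $w=z-u_k$.

2. He sets
$$Z=\max\Big\{\frac{N+T}2,\ \frac{\lceil\|w\|^2\rceil}n\Big\},\qquad\sigma_Z^2=\Big(\frac1N-\frac1Z\Big)^{-1},\qquad\beta=1-\frac NZ .$$

3. He draws $g$ uniformly from the slab $\{g\in\mathcal B(\sqrt n\sigma_Z):0\le\langle g,\hat w\rangle\le\sigma_Z/\sqrt n\}$.

4. He transmits $s_B=-(1-\beta)w+\beta g$.

The attack is always admissible. Since $\langle g,w\rangle\ge0$, we have $\|s_B\|^2\le n(1-\beta)^2Z+n\beta^2\sigma_Z^2=nN$. With $v=x_A+g$, Bob receives
$$y_B=u_k+\beta(x_B-u_k+v).\tag{15}$$

Call $(k,Z)$ the *label*, and put $\ell=3h(k)\ln n$. Comparing James' choice with $k=0$ gives $\|w\|^2+\frac14Kh(k)\le\|z\|^2\le2nT$. Hence $\ell=o(n)$, $Z$ takes $O(n)$ values, and $\sigma_Z$ is bounded above and away from zero. Also,
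$$\sum_{\text{labels}}e^{-\ell}\le O(n)\,(1+2n\cdot n^{-3})^J=O(n).\tag{16}$$

Next, let $\Delta=nT-\|x_A\|^2-\|r\|^2$. By Lemma 15, $\Delta\ge\frac12Kh(k_B)$. Comparing James' choice with $k_B$ gives
$$\|w\|^2\le nT+2\langle x_A,r\rangle-\tfrac12\Delta-\tfrac14Kh(k).\tag{17}$$

### B. Analysis

One coordinate of a uniform point of the unit ball has density $\Theta(\sqrt n)$ on $[0,1/n]$. So the slab occupies a fraction $\Theta(n^{-1/2})$ of $\mathcal B(\sqrt n\sigma_Z)$.

**Lemma 16.** Let $\mathcal Q_{k,Z,x_B}\subset\mathbb R^n$ be any measurable family of sets. Then
$$\Pr[\text{Bob is correct},\ v\in\mathcal Q_{k,Z,x_B}]\le\frac{O(\sqrt n)}{M_A}\ \sup_{x_B}\sum_{(k,Z)}\frac{\operatorname{vol}\mathcal Q_{k,Z,x_B}}{\operatorname{vol}\mathcal B(\sqrt n\sigma_Z)}.$$

*Proof.* Condition on Bob's message and private randomness. By (15), for each label his decoder partitions the values of $v$ into regions, one for each message of Alice. Given also $m_A$ and $x_A$, the label is determined, and $v$ has density at most $O(\sqrt n)/\operatorname{vol}\mathcal B(\sqrt n\sigma_Z)$. Integrate this bound over the part of $\mathcal Q_{k,Z,x_B}$ that decodes to $m_A$, and sum over all labels. Then average over $m_A$, using that the regions are disjoint. ∎

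We say that a statement holds *on success* if the probability that Bob is correct and the statement fails is $o(1)$. Put
$$\kappa_1=\frac{a\sqrt b}{T^2},\qquad\kappa_2=\frac{\sqrt D}\sigma,\qquad\text{so that}\qquad\omega^2=\kappa_2^2+a\kappa_1^2 .$$

**Lemma 17.** There is a constant $c_1$ such that, on success, $nZ=\lceil\|w\|^2\rceil$,
$$\max\big\{\Delta,\ \ell,\ n|Z-T|,\ |\langle x_A,g\rangle|,\ \|v\|^2-n(a+\sigma^2)\big\}\le c_1n^{0.6},\tag{18}$$
and
$$\kappa_1\langle x_A,\hat r\rangle+\frac{\langle x_A,g\rangle}{\sqrt n\,\sigma^2}\ge\lambda-o(1).\tag{19}$$

*Proof.* Since $x_A$ and $r$ are independent, $\mathbb E\langle x_A,r\rangle^2\le2Kna$. The component of $g$ in $\hat w^\perp$ is spherically symmetric, so $\mathbb E\langle x_A,g\rangle^2=O(n)$. Hence w.h.p.
$$|\langle x_A,r\rangle|\le n^{0.6},\qquad|\langle x_A,g\rangle|\le n^{0.6}.\tag{20}$$

Apply Lemma 16 to the centred balls of volume $M_Ae^{-\ell}n^{-2}\operatorname{vol}\mathcal B(\sqrt n\sigma_Z)$. By (16), the resulting bound is $O(n^{-1/2})$. So on success,
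$$\frac n2\ln\frac{\|v\|^2}{n\sigma_Z^2}\ge\ln M_A-\ell-2\ln n .$$
On the other hand, since $-1/Z$ is concave in $Z$,
$$\frac{\|v\|^2}{n\sigma_Z^2}\le1+\frac aN-\frac aZ+\frac{2\langle x_A,g\rangle}{n\sigma_Z^2}\le G+\frac{a(Z-T)}{T^2}+\frac{2\langle x_A,g\rangle}{n\sigma_Z^2}.$$
Combine these with (14) and $\ln(G+t)\le\ln G+t/G$. On success,
$$G\ell+\frac{an(Z-T)}{2T^2}+\frac{\langle x_A,g\rangle}{\sigma_Z^2}\ge\lambda\sqrt n-2G\ln n.\tag{21}$$

By (20) and $\ell=o(n)$, this rules out $Z=(N+T)/2$. So $nZ=\lceil\|w\|^2\rceil$, and we can substitute (17) into (21). For large $n$, we have $\frac{a}{8T^2}Kh(k)\ge(G+1)\ell$. Therefore
$$\frac a{T^2}\langle x_A,r\rangle+\frac{\langle x_A,g\rangle}{\sigma_Z^2}\ge\lambda\sqrt n-O(\ln n)+\frac{a\Delta}{4T^2}+\ell.\tag{22}$$

By (20) and (22), $\Delta$ and $\ell$ are $O(n^{0.6})$. Then (17) bounds $n(Z-T)$ above by $O(n^{0.6})$, and (21) bounds it below by $-O(n^{0.6})$. Together with $\|v\|^2\le na+n\sigma_Z^2+2\langle x_A,g\rangle$, this gives (18).

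Finally, $\|r\|=\sqrt{nb}\,(1+O(n^{-0.4}))$ and $\sigma_Z^2=\sigma^2+O(n^{-0.4})$. Dividing (22) by $\sqrt n$ and using (20) gives (19). ∎

### C. Empirical properties of decodable codewords

It remains to control $\langle x_A,\hat r\rangle$ in (19). For $\kappa>0$, define the deterministic function
$$F_\kappa(x)=\mathbb E\Big[\mathbf 1\{\|r\|^2\ge nb/2\}\ \Phi\Big(\frac{\kappa_1\langle x,\hat r\rangle-\lambda}\kappa\Big)\Big],$$
where the expectation is over Bob's codeword. Let $x_A^\perp$ be the component of $x_A$ orthogonal to $\hat w$.

**Lemma 18.** On success,
$$\|x_A^\perp\|^2=nD+o(n),\qquad F_{\kappa_2}(x_A)\le\Phi(-\lambda/\omega)+o(1).\tag{23}$$

*Proof.* Define $\kappa_0>0$ by
$$\kappa_0^2=\kappa_2^2-\kappa_1^2\sigma^2=\frac D{\sigma^2}\Big(1-\frac{a\sigma^4}{T^3}\Big).$$
The right-hand side is positive because $\sigma^2\le T$ and $a<T$. By Lemma 15,
$$|F_{\kappa_0}(x)-F_{\kappa_0}(x')|\le\frac{\kappa_1}{\kappa_0}\sqrt{\frac2{nb}}\ \mathbb E|\langle x-x',r\rangle|=O\Big(\frac{\ln n}{\sqrt n}\Big)\|x-x'\|.$$
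Lemma 6 now applies on any ball of radius $O(\sqrt n)$. It shows that $F_{\kappa_0}$ is within $n^{-0.1}$ of its average over the ball, outside a fraction $e^{-n^{0.7}}$ of the ball. We use this twice.

First let $R^2=n(a+\sigma^2)+c_1n^{0.6}$. Note that $\kappa_0^2+\kappa_1^2(a+\sigma^2)=\omega^2$. By Fact 5(c) and (2), the average $\bar F$ of $F_{\kappa_0}$ over $\mathcal B(R)$ is at most $\Phi(-\lambda/\omega)+o(1)$. For labels with $\ell\le c_1n^{0.6}$ and $n|Z-T|\le c_1n^{0.6}$, set
$$\mathcal Q_{k,Z,x_B}=\big\{v\in\mathcal B(R):\ F_{\kappa_0}(v)>\bar F+n^{-0.1}\ \text{ or }\ |\langle v,x_B-u_k\rangle|>n^{0.4}\|x_B-u_k\|\big\}.$$
For other labels, take the empty set.

By Lemma 6, each of these sets occupies at most a fraction $2e^{-n^{0.7}}$ of $\mathcal B(R)$. By (16), at most $e^{O(n^{0.6})}$ labels are involved. For each of them, (14) gives $\operatorname{vol}\mathcal B(R)\le e^{O(n^{0.6})}M_A\operatorname{vol}\mathcal B(\sqrt n\sigma_Z)$. So the bound in Lemma 16 is $o(1)$. Since $x_B-u_k=w-x_A$ has norm $O(\sqrt n)$, we conclude from (18) that, on success,
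$$F_{\kappa_0}(v)\le\Phi(-\lambda/\omega)+o(1),\qquad\langle x_A+g,\ w-x_A\rangle=O(n^{0.9}).\tag{24}$$

By construction, $\langle g,w\rangle=O(1)$. By Lemma 17, on success we also have $\langle g,x_A\rangle=o(n)$, $\|x_A\|^2=na+o(n)$ and $\|w\|^2=nT+o(n)$. So (24) gives $\langle x_A,w\rangle=na+o(n)$. Therefore
$$\|x_A^\perp\|^2=n(a-a^2/T)+o(n)=nD+o(n).$$

For the second claim, condition on $x_A$ and $x_B$. The density of $v$ is at most $O(\sqrt n)$ times the uniform density on $x_A+\mathcal B(\sqrt n\sigma_Z)$. So w.h.p. $F_{\kappa_0}(v)$ is within $n^{-0.1}$ of the average of $F_{\kappa_0}$ over that ball. When $Z=T+O(n^{-0.4})$, Fact 5(c) and (2) show that this average is $F_{\kappa_2}(x_A)+o(1)$. Now use (24). ∎

*Proof of Theorem 2.* Let $\mathcal H$ be the event that (23) holds, $\|r\|^2\ge nb/2$ and $n|Z-T|\le c_1n^{0.6}$. This event is determined by $(x_A,x_B)$. By Lemmas 17 and 18, both $\mathcal H$ and (19) hold on success.

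Given any $(x_A,x_B)$ in $\mathcal H$, Fact 5(c) shows that $\langle x_A,g\rangle/(\sqrt n\sigma^2)$ tends to $\mathcal N(0,\kappa_2^2)$, uniformly over $\mathcal H$. Hence
$$\Pr[\text{Bob is correct}]\le\mathbb E\Big[\mathbf 1_{\mathcal H}\,\Phi\Big(\frac{\kappa_1\langle x_A,\hat r\rangle-\lambda}{\kappa_2}\Big)\Big]+o(1).$$
Average over $x_B$ first, which is independent of $x_A$. The result is at most $F_{\kappa_2}(x_A)$, and it is zero unless $x_A$ satisfies the second part of (23). So Bob is correct with probability at most $\Phi(-\lambda/\omega)+o(1)$.

Thus (14) forces $P_{e,B}\ge\Phi(\lambda/\omega)-o(1)$. For any $\lambda>\omega\Phi^{-1}(\varepsilon_B)$, this exceeds $\varepsilon_B$ when $n$ is large. ∎

### D. Imitating the weaker user

We turn to Theorem 3. The blocklength is now arbitrary, and the symbols introduced in Sections IX-A to IX-C are redefined.

**Lemma 19.** Suppose $\max\{N_A,N_B\}>N^*$, and fix $\delta\in(0,\frac14)$. There are $L$ and $\varepsilon_0>0$, independent of $n$, with the following property. For every deterministic code with $P_{e,A},P_{e,B}\le\varepsilon_0$, James can compute from $z$ and private randomness a list of at most $L$ vectors that contains $x_A$ with probability at least $1-2\delta$.

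*Proof.* A list for one codeword gives a list for the other, by subtraction from $z$. So we may assume $P_B\le P_A$. Put
$$\bar N=\max\{N_A,N_B\},\qquad\eta=\frac{\bar N-N^*}{11},\qquad\alpha=\frac{P_B}{T+P_B},\qquad\beta=1-\alpha .$$
Then $\alpha^2T+\beta^2P_B=N^*$.

*The attacks.* Let $\gamma=\delta\eta^2/(3T)$. Let $E$ be the span of the eigenvectors of $\mathbb E[x_Ax_A^{\mathsf T}+x_Bx_B^{\mathsf T}]$ with eigenvalue above $\gamma n$. The trace is at most $nT$, so $\dim E\le T/\gamma$. Write each vector as $x=x^E+\bar x$, with $x^E\in E$ and $\bar x\perp E$. For any fixed $v$ with $\|v\|^2\le nT$, Markov's inequality gives
$$\Pr[|\langle\bar x_A,v\rangle|>\eta n]\le\delta/3,\qquad\Pr[|\langle\bar x_B,v\rangle|>\eta n]\le\delta/3.\tag{25}$$
Let $\mathcal U\subset E$ be a $\sqrt{n\eta}$-net of $E\cap\mathcal B(\sqrt{2nT})$. By Fact 5(b), we can take $|\mathcal U|\le K$, for an integer $K$ that is independent of $n$ and of the code.

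James draws a fresh uniform message $m_B'$, with codeword $x_B'$. For each $u\in\mathcal U$ he computes
$$y_u=u+\beta(\bar x_A+\bar x_B+\bar x_B')=u+\beta(\bar z+\bar x_B').$$
In *attack $u$* he transmits $y_u-z$ if $\|y_u-z\|^2\le n\bar N$, and $0$ otherwise. The vector $y_u$ is unchanged when $m_B$ and $m_B'$ are swapped.

Let $\mathcal G$ be the event
$$|\langle\bar x_A,\bar x_B\rangle|\le\eta n,\qquad|\langle\bar x_A,\bar x_B'\rangle|\le\eta n,\qquad\langle\bar x_B,\bar x_B'\rangle\ge-\eta n .$$
It is also unchanged by the swap, and $\Pr[\mathcal G]\ge1-\delta$ by (25). Since $\alpha^2+2\alpha\beta\le1$, on $\mathcal G$ we have
$$\|y_u-z\|^2=\|\beta\bar x_B'-\alpha\bar x_A-\alpha\bar x_B\|^2+\|u-z^E\|^2\le n(N^*+2\eta)+\|u-z^E\|^2.\tag{26}$$

Set
$$k_0=\lceil T/\eta\rceil+2,\qquad k=Kk_0,\qquad L=k^2,\qquad\varepsilon_0=\frac\delta{4Kk^2}.$$

*Case 1: $N_B=\bar N$.* By (26), on $\mathcal G$ some attack $u$ delivers $y_u$ to Bob. Each attack makes Bob err with probability at most $\varepsilon_0$. Hence
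$$\Pr\big[m_A\notin\{\mathrm{Dec}_B(m_B,y_u):u\in\mathcal U\}\big]\le\delta+K\varepsilon_0\le2\delta .$$
Swapping $m_B$ and $m_B'$ preserves the joint law of the messages and fixes every $y_u$. Therefore
$$\Pr\big[m_A\notin\{\mathrm{Dec}_B(m_B',y_u):u\in\mathcal U\}\big]\le2\delta .$$
James knows $m_B'$ and every $y_u$, so he can compute this second list. It has at most $K\le L$ messages, and he outputs their codewords.

*Case 2: $N_A=\bar N$.* We show that $M_B<k^2$. James can then list $z-x$ for all codewords $x$ of Bob.

Assign each codeword $x$ of Bob to a point of $\mathcal U$ nearest to $x^E$. Call two codewords $x,x'$ *compatible* if they are assigned to the same point and $\langle\bar x,\bar x'\rangle\ge-\eta n$. Among any $k$ codewords, with repetitions allowed, some $k_0$ are assigned to the same point. Two of these are compatible, since otherwise the sum of their $k_0$ vectors $\bar x$ would have negative squared norm. Applying this to $k$ independent codewords, a union bound over pairs gives
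$$\Pr[x_B,x_B'\text{ are compatible}]\ge2/k^2 .$$

Suppose $M_B\ge k^2$. With probability at least $1/k^2$, the codewords $x_B,x_B'$ are compatible and $m_B\ne m_B'$. Given any such pair, (25) shows that $\mathcal G$ holds with probability at least $1/2$.

When all this happens, let $z'=x_A+x_B'$, and let $u\in\mathcal U$ be nearest to $z^E$. Then $\|u-z^E\|\le\sqrt{n\eta}$ and $\|u-z'^E\|\le3\sqrt{n\eta}$. By (26) and its swapped version, the event
$$\mathcal H_u=\{m_B\ne m_B',\ \ \|y_u-z\|^2\le n\bar N,\ \ \|y_u-z'\|^2\le n\bar N\}$$
occurs. So some fixed $u$ has $\Pr[\mathcal H_u]\ge1/(2Kk^2)$.

Both $\mathcal H_u$ and Alice's view $(m_A,y_u)$ are unchanged by the swap, while the correct answer changes. Under attack $u$ she therefore errs with probability at least $1/(4Kk^2)>\varepsilon_0$. This is a contradiction. ∎

### E. From a short list to a packing

**Lemma 20.** Suppose a deterministic code has $P_{e,B}\le\varepsilon$. Suppose James can compute, from $z$ and private randomness, a list of at most $L$ vectors that contains $x_A$ with probability at least $1-\delta'$. Then
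$$(1-\delta'-2L\varepsilon)\,M_A\le\mathrm{Pack}_n(P_A,N_B).$$

*Proof.* Call a pair of codewords $(x,x')$ *safe* if, for every $s\in\mathcal B(\sqrt{nN_B})$,
$$\Pr[\mathrm{Dec}_B(m_B,x+x'+s)\ne m_A\mid x_A=x,\ x_B=x']<\tfrac12 .$$
If $(x,x')$ is safe, then $x$ encodes only one message. Suppose that $(x,x')$ and $(\tilde x,x')$ are both safe and $0<\|x-\tilde x\|\le2\sqrt{nN_B}$. On the output $x'+(x+\tilde x)/2$, Bob would then return each of two different messages with probability above $1/2$, which is impossible. So for each $x'$, the safe codewords $x$ form a packing. Hence
$$\Pr[(x_A,x_B)\text{ is safe}]\le\mathrm{Pack}_n(P_A,N_B)/M_A .$$

For $l\le L$, consider the following attack. James takes the $l$th entry $x$ of his list. If $(x,z-x)$ is an unsafe pair of codewords, he transmits a vector $s$ that witnesses this. Otherwise he transmits $0$.

Given the two codewords, the list is independent of the messages. Therefore
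$$\varepsilon\ge\tfrac12\Pr[(x_A,x_B)\text{ is unsafe and the }l\text{th entry is }x_A].$$
Summing over $l$ shows that the transmitted pair is unsafe with probability at most $\delta'+2L\varepsilon$. ∎

*Proof of Theorem 3.* Fix $\delta\in(0,\frac14)$. Take $L$ and $\varepsilon_0$ from Lemma 19, and let $\varepsilon=\min\{\varepsilon_0,\delta/(2L)\}$. Lemma 20 gives $(1-3\delta)M_A\le\mathrm{Pack}_n(P_A,N_B)$. James also has a list for $x_B$, so the same argument gives $(1-3\delta)M_B\le\mathrm{Pack}_n(P_B,N_A)$. Since $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Corollary 4.* Below the threshold, combine Theorems 1 and 2. Above it, combine Theorem 3 with the zero-error code formed by two maximum packings. ∎

### F. Some remarks

1. Neither regime has a trade-off between the two users. Below the threshold, one code meets both bounds of Theorem 2. Above it, one code attains both packing numbers at every blocklength.

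2. Theorem 3 needs deterministic encoding, which is the setting of the capacity problem in [ZVJ20]. Suppose $N_B<N^*<N_A$, and take the code of Theorem 1 for jamming powers $(N_B,N_B)$. If Bob has private randomness, he can give up his message and send a random codeword. Alice then achieves $C(P_A,N_B)$, which exceeds $C_{\rm omni}(P_A/N_B)$.

## X. Concluding remarks and open problems

For reliable deterministic codes, superposition hides the codewords when James lacks the power to imitate the weaker user at either receiver. It stops hiding them once he has strictly more than that power. The following questions remain open.

- What is the capacity when $\max\{N_A,N_B\}=N^*$? Both Theorem 1 and Theorem 3 use a strict inequality.
- What is the capacity region above the threshold for stochastic encoders? By Section IX-F, it can be larger.
- Above the threshold, what rates are possible when the error probability is a large constant? Theorem 3 covers only small error.
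- Below the threshold, can the $o(\sqrt n)$ remainder be reduced to $O(\ln n)$?
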